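# PARTIAL REGULARITY OF OPTIMAL DESIGNS IN MULTIDISCIPLINARY FREE MATERIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior regularity of solutions of free material optimization problems with a positive lower stiffness bound, any number of load cases, and finitely many integral displacement and quadratic stress constraints. No filter or gradient penalty is used. Under mild assumptions on the functionals, we prove regularity outside an explicit degenerate set, on which either additional material has no value or the optimal materials can be layered without loss of stiffness. In the plane, every local solution is Hölder continuous near almost every nondegenerate point. In two and three dimensions and for piecewise analytic functionals, it is real analytic near almost every nondegenerate point of strict complementarity, and on an open set that is dense in the essential support of the nondegenerate set. For plane problems with a scarce resource whose cost is a uniformly convex function of the trace, the degenerate set is empty. Examples show that both kinds of degeneracy permit nowhere continuous solutions.

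**Key words.** structural optimization, material optimization, state constraints, partial regularity, compensated compactness, semidefinite programming

**AMS subject classifications.** 74P05, 49N60, 74B05, 35B65, 90C22

## 1. Introduction

In free material optimization (FMO), which goes back to Bendsøe et al. [5], one chooses an arbitrary elasticity tensor at each point of a body. Haslinger, Kočvara, Leugering, and Stingl [12] added displacement and stress constraints to this model. For the resulting multidisciplinary (MDFMO) problem they proved existence of solutions and H-convergence of approximations.

The solution so obtained is only a measurable field of tensors. Yet its use in design depends on reading densities and material directions from it. One therefore wants to know whether an optimal design varies continuously or carries structure on arbitrarily small scales.

Much of the regularity theory in optimal design concerns problems with a perimeter penalty; see Ambrosio and Buttazzo [2] and, for elasticity, Arroyo-Rabasa [3]. The closest unpenalized result known to us is that of Casado-Díaz [8], who proved Sobolev regularity of the flux in optimal two-phase conductors for compliance and eigenvalue criteria. See [7] for further work on scalar coefficients. Recent work on FMO treats existence and optimality conditions for the compliance [6] and realizability by composites [17]. We are not aware of an earlier regularity theorem for MDFMO.

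There are three difficulties. State constraints make the problem nonconvex. The standard material cost is linear, so that the optimality conditions need not determine the material from the strains. Finally, stress constraints enter the principal part of the adjoint equation.

Our starting point is the inequality between H-limits and weak limits that underlies the existence theory in [4, 12]. We use its defect. If an oscillating design is replaced on a small ball by its effective tensor, some trace is saved. This saving can be spent to improve the objective and all constraints simultaneously. Optimality therefore yields compactness of blow-up sequences. Their limits satisfy a system that is elliptic, because the curvature of the semidefinite cone compensates for the indefinite part of the second variation. No second order condition has to be assumed.

The blow-up scheme comes from Evans [9] and Evans and Gariepy [10], and the use of quadratic forms on a wave cone from Tartar [16]. The curvature term is familiar in semidefinite programming [15]. We use minimality as well as stationarity, as one must in the quasiconvex calculus of variations [14].

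Section 2 contains the model and the main result, Theorem 2.4. Sections 3 and 4 contain the proof. Section 5 gives explicit special cases and examples.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\succcurlyeq$ for their order, and $\Lambda(A)$ for the largest eigenvalue of $A$. For matrices of equal size, $A\cdot B=\operatorname{Tr}(A^\top B)$. Strains and stresses are identified isometrically with vectors in $\mathbb R^{\bar N}$, where $\bar N=N(N+1)/2$. For a unit vector $\nu$ we put
$$\mathcal W_\nu=\{c\otimes\nu+\nu\otimes c\mid c\in\mathbb R^N\}\subset\mathbb R^{\bar N}.$$
Differential operators and projections act on matrices column by column.

## 2. The mathematical model and the regularity theorem

### 2.1. The MDFMO model

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, clamped on a nonempty open part $\Gamma_0$ of its boundary. Fix $\varepsilon>0$ and $\bar\rho$ with $\rho:=\bar\rho-\bar N\varepsilon>0$. Put
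$$K=\{F\in\mathbb S^{\bar N}\mid F\succcurlyeq\varepsilon I,\ \operatorname{Tr}F\le\bar\rho\},\qquad \tilde F=F-\varepsilon I,$$
and let $\mathcal K$ be the set of measurable maps $\Omega\to K$.

We consider $\ell\ge1$ load cases $f\in L^2(\partial\Omega;\mathbb R^{N\times\ell})$. Let $\mathcal V$ consist of the functions in $H^1(\Omega;\mathbb R^{N\times \ell})$ that vanish on $\Gamma_0$. The state $u_E\in\mathcal V$ of $E\in\mathcal K$ solves
$$\int_\Omega Ee(u_E)\cdot e(w)=\int_{\partial\Omega}f\cdot w\qquad\forall w\in\mathcal V,$$
and $\sigma_E=Ee(u_E)$. The resource used by $E$ is
$$v(E)=\int_\Omega\Phi(\operatorname{Tr}E).$$
We allow the *standard cost* $\Phi(t)=t$, and any *uniformly convex cost*, meaning that $\Phi$ is real analytic with $\Phi',\Phi''>0$ near $[\bar N\varepsilon,\bar\rho]$.

The objective and the constraints are built from the functionals
$$g_j(E)=J_j(u_E)+\int_\Omega M_j\sigma_E\cdot\sigma_E,\qquad j=1,\dots,m.$$
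Throughout we assume the following, where $\Omega'\subset\Omega$ is an open set of full measure and $N<q<\infty$.

**(A1)** Each $J_j:\mathcal V\to\mathbb R$ has a Fréchet derivative that is Lipschitz on bounded sets. For each $u\in\mathcal V$ there are $d_j\in L^q(\Omega)$ and $C$ such that
$$\Big|J_j(u+w)-J_j(u)-\int_\Omega d_j\cdot w\Big|\le C\|w\|_{L^2}^2\qquad\forall w\in H^1_0(\Omega).$$

**(A2)** Each $M_j$ is a bounded field of symmetric positive semidefinite operators on $\mathbb R^{\bar N\times\ell}$, and is locally constant on $\Omega'$.

For analyticity we also require:

**(A3)** At the state $u$ under consideration, $d_j(x)=k_j(x,u(x))$ with $k_j$ real analytic on $\Omega'\times\mathbb R^{N\times\ell}$.

Assumptions (A1) and (A2) cover the examples of [12]: compliance, tracking functionals, boundary displacement functionals, linear displacement functionals (with weight in $L^q$), and von Mises integrals (over sets with null boundary). Assumption (A3) holds if the interior weights and targets are piecewise analytic. No further regularity of $\partial\Omega$ or $f$ is needed.

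**Definition 2.1.** *A design $E\in\mathcal K$ is locally efficient if some $L^1$-neighborhood of $E$ contains no $F\in\mathcal K$ with $v(F)<v(E)$ and $g_j(F)<g_j(E)$ for all $j$.*

Every global or $L^1$-local solution of the MDFMO problem
$$\min_{E\in\mathcal K}g_1(E)\quad\text{subject to}\quad v(E)\le\bar v,\quad g_j(E)\le C_j\ \ (j\ge2)\tag{2.1}$$
is locally efficient, also after the inactive state constraints have been discarded. The same is true for minimum weight problems, worst case problems, and the penalized problems of [12]. From now on, $E$ is a fixed locally efficient design.

### 2.2. Optimality conditions

Write $u=u_E$, $a=e(u)$, and $\sigma=Ea$. Define the adjoint states $p_j\in\mathcal V$ and the fields $b_j$ by
$$b_j=e(p_j)-2M_j\sigma,\qquad \int_\Omega Eb_j\cdot e(w)=J_j'(u)w\quad\forall w\in\mathcal V.\tag{2.2}$$
If $w\in\mathcal V$ and $\tau\in L^2$ is orthogonal to $e(\mathcal V)$, then
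$$J_j'(u)w+2\int_\Omega M_j\sigma\cdot\tau=\int_\Omega\big(Eb_j\cdot e(w)-b_j\cdot\tau\big).\tag{2.3}$$
Inserting the derivatives of the state and the stress, we find the directional derivative of $g_j$ at $E$:
$$g_j'[X]=-\int_\Omega G_j\cdot X,\qquad G_j=\tfrac12(ab_j^\top+b_ja^\top).$$
This formula holds at every design. By uniform ellipticity and dominated convergence, $a$ and $b_j$ depend continuously in $L^2$ on the design in $(\mathcal K,L^1)$.

A *multiplier* is a nonzero vector $(\eta,\lambda)\in\mathbb R^m_+\times\mathbb R_+$ such that
$$\sum_j\eta_jg_j'[F-E]+\lambda v'[F-E]\ge0\qquad\forall F\in\mathcal K.$$
Multipliers exist, because the convex set of vectors $((g_j'[F-E])_j,v'[F-E])$ misses the open negative orthant. We fix one. We denote by $p,b,d,M,G$ the sums of $p_j,b_j,d_j,M_j,G_j$ with weights $\eta_j$.

Let $\mathcal N$ be the closed set of pairs $(F,H)\in K\times\mathbb S^{\bar N}$ such that $F$ maximizes $F'\mapsto H\cdot F'-\lambda\Phi(\operatorname{Tr}F')$ over $K$. With such a pair we associate
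$$\pi=\max\{\Lambda(H),\lambda\Phi'(\operatorname{Tr}F)\},\qquad S=\pi I-H\succcurlyeq0.$$

**Lemma 2.2.** *We have $(E,G)\in\mathcal N$ almost everywhere. Every $(F,H)\in\mathcal N$ satisfies*
$$S\tilde F=0,\qquad\big(\pi-\lambda\Phi'(\operatorname{Tr}F)\big)(\bar\rho-\operatorname{Tr}F)=0.\tag{2.4}$$

*Proof.* Localize the multiplier inequality and use the convexity of $\Phi$ to obtain the first claim. For the second, put $l=\lambda\Phi'(\operatorname{Tr}F)$. The matrix $\tilde F$ maximizes
$$(H-lI)\cdot A=(\pi-l)\operatorname{Tr}A-S\cdot A$$
over $A\succcurlyeq0$ with $\operatorname{Tr}A\le\rho$. The maximum equals $(\pi-l)\rho$, which gives (2.4). ∎

Put $Z=(E,a,b_1,\dots,b_m)$. We evaluate $Z$ only at its $L^2$-Lebesgue points in $\Omega'$. These form a set of full measure, and $(E,G)\in\mathcal N$ at each of them. Such a point is *strictly complementary* if
$$\operatorname{rank}\tilde E+\operatorname{rank}S=\bar N$$
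and one of the two factors in the second equation of (2.4) is positive.

### 2.3. The degenerate set and the main result

For $(F,H)\in\mathcal N$, put $\gamma=1$ if $\pi>\lambda\Phi'(\operatorname{Tr}F)$, and $\gamma=\lambda\min\Phi''$ otherwise. Define
$$T=\{X\in\mathbb S^{\bar N}\mid SX=0,\ \gamma\operatorname{Tr}X=0\}.$$
For the standard cost, $T$ is spanned by the differences of the materials that are optimal for the given $H$. We write $T(x)$ for the space belonging to $(E(x),G(x))$.

**Definition 2.3.** *The degenerate set is $D=D_0\cup D_1$, where*

- *$x\in D_0$ if some multiplier of the form $(\eta',0)$ satisfies $\sum_j\eta_j'G_j(x)\preccurlyeq0$;*
- *$x\in D_1$ if some nonzero $X\in T(x)$ vanishes on $\mathcal W_\nu$ for some $\nu$.*

On $D_0$ additional material has no first order value. We call the resource *scarce* if every multiplier has $\lambda>0$, and then $D_0=\emptyset$. For a minimum weight problem, scarcity is the Mangasarian–Fromovitz condition. By separation of convex sets, $x\notin D_0$ if and only if there are $F\in\mathcal K$ and $A\succcurlyeq0$ with
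$$g_j'[F-E]-G_j(x)\cdot A<0,\qquad j=1,\dots,m.\tag{2.5}$$
Moreover, $\pi(x)>0$ outside $D_0$.

To interpret $D_1$, note that two materials whose difference vanishes on $\mathcal W_\nu$ can be stacked in layers normal to $\nu$ without disturbing any uniform strain. The laminate then has the arithmetic mean of their stiffnesses.

Let $\Omega_H$ be the open set of points near which $E$, $e(u)$, and $\sigma$ have Hölder continuous representatives. Let $\Omega_A$ be the open set of points near which they have real analytic representatives.

**Theorem 2.4.** *Assume (A1) and (A2), and let $E$ be locally efficient.*

1. *If $N=2$, almost every point of $\Omega\setminus D$ belongs to $\Omega_H$.*
2. *If $N\in\{2,3\}$, almost every strictly complementary point of $\Omega\setminus D$ belongs to $\Omega_H$.*
3. *If $N\in\{2,3\}$, every open set $O\subset\Omega$ with $|O\setminus D|>0$ meets $\Omega_H$.*

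*If (A3) also holds, assertions 2 and 3 are true with $\Omega_A$ in place of $\Omega_H$.*

For the proof we fix a Lebesgue point $x_0\in\Omega'\setminus D$. In $Z_0$, $E_0$, $a_0$, $b_0$, $G_0$, $\pi_0$, $S_0$, $\gamma_0$, and $T_0$, the subscript denotes the value at $x_0$. Constants may depend on $x_0$.

### 2.4. Geometry of the optimality conditions

We need two estimates for pairs in $\mathcal N$.

**Lemma 2.5.** *There are $\delta,C>0$ with the following property. Let $(F,H),(F',H')\in\mathcal N$, $X=F-F'$, and $|H'-G_0|\le\delta$. Then*
$$\operatorname{dist}(X,T_0)\le C\min\{1,|H-H'|\}+C|H'-G_0|\,|X|.\tag{2.6}$$
*If also $|H-G_0|\le\delta$, then*
$$X\cdot(H-H')\ge\operatorname{Tr}(SXF'^{-1}X)+\operatorname{Tr}(S'XF^{-1}X)+\gamma_0(\operatorname{Tr}X)^2.\tag{2.7}$$

*Proof.* Since $K$ is bounded, it suffices to prove (2.6) when $|H-G_0|\le2\delta$. If $S_0$ is invertible, then $\Lambda(G_0)<\lambda\Phi'(\bar N\varepsilon)$, and $F=F'=\varepsilon I$ for small $\delta$.

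Otherwise $\ker S_0$ is the top eigenspace of $G_0$. Let $\Pi,\Pi',\Pi_0$ be the spectral projections of $H,H',G_0$ for the eigenvalues near $\Lambda(G_0)$. Such projections depend on the matrix in a Lipschitz way. By (2.4), $\tilde F=\Pi\tilde F\Pi$ and $\tilde F'=\Pi'\tilde F'\Pi'$. Hence
$$|X-\Pi'X\Pi'|\le C|H-H'|,\qquad|\Pi'X\Pi'-\Pi_0X\Pi_0|\le C|H'-G_0|\,|X|.$$
The number $\operatorname{Tr}\tilde F$ maximizes $t\Lambda(H)-\lambda\Phi(\bar N\varepsilon+t)$ on $[0,\rho]$. If $\gamma_0>0$, then either this maximizer equals $\rho$ for all $H$ near $G_0$, or the function is uniformly concave. In both cases $|\operatorname{Tr}X|\le C|H-H'|$. This proves (2.6).

By (2.4),
$$X\cdot(H-H')=(\pi-\pi')\operatorname{Tr}X+S\cdot\tilde F'+S'\cdot\tilde F.$$
The first term is at least $\lambda\min\Phi''\,(\operatorname{Tr}X)^2$, again by (2.4). If $\pi_0>\lambda\Phi'(\operatorname{Tr}E_0)$, then $\operatorname{Tr}X=0$. Thus the first term is always at least $\gamma_0(\operatorname{Tr}X)^2$.

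Finally, $\tilde F'\succcurlyeq\tilde F'F'^{-1}\tilde F'$ and $S\tilde F=\tilde FS=0$. Therefore $S\cdot\tilde F'\ge\operatorname{Tr}(SXF'^{-1}X)$. The last term is treated in the same way. ∎

Let $\mathcal M$ be the set of matrices $F$ near $E_0$ with $\operatorname{rank}\tilde F=\operatorname{rank}\tilde E_0$. If $\operatorname{Tr}E_0=\bar\rho$, we also require $\operatorname{Tr}F=\bar\rho$. Then $\mathcal M$ is an analytic manifold contained in $K$. Its shifted normal bundle
$$\mathcal B=\{(F,H)\mid F\in\mathcal M,\ H-\lambda\Phi'(\operatorname{Tr}F)I\text{ is normal to $\mathcal M$ at }F\}$$
is an analytic manifold of dimension $\dim\mathbb S^{\bar N}$. It contains every pair of $\mathcal N$ with $F\in\mathcal M$.

**Lemma 2.6.** *Every tangent vector $(X,\dot H)$ of $\mathcal B$ at $(E_0,G_0)$ satisfies*
$$X\cdot\dot H\ge2\operatorname{Tr}(S_0XE_0^{-1}X)+\gamma_0(\operatorname{Tr}X)^2.$$

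*Proof.* On $\mathcal B$ we can write $H=\pi I-S$ with $S\tilde F=0$. Here $\pi=H\cdot\tilde F/\rho$ if the trace is fixed on $\mathcal M$, and $\pi=\lambda\Phi'(\operatorname{Tr}F)$ otherwise. At the base point these quantities equal $\pi_0$ and $S_0$.

Differentiation gives $\dot S\tilde E_0=-S_0X$ and $\dot\pi\operatorname{Tr}X\ge\gamma_0(\operatorname{Tr}X)^2$. A tangent vector of $\mathcal M$ has the form $X=L\tilde E_0+\tilde E_0L^\top$. Hence
$$-X\cdot\dot S=2\operatorname{Tr}(S_0L\tilde E_0L^\top)\ge2\operatorname{Tr}(S_0L\tilde E_0E_0^{-1}\tilde E_0L^\top)=2\operatorname{Tr}(S_0XE_0^{-1}X).\qquad∎$$

We say that $x_0$ has the *constant rank property* if $E(x)\in\mathcal M$ for almost every $x$ such that $(x,Z(x))$ is sufficiently close to $(x_0,Z_0)$.

**Lemma 2.7.** *Every strictly complementary Lebesgue point in $\Omega'\setminus D$ has the constant rank property. Every open $O\subset\Omega$ with $|O\setminus D|>0$ contains a Lebesgue point in $\Omega'\setminus D$ with this property.*

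*Proof.* The first claim follows from (2.4), the continuity of $\pi$ and $S$ on $\mathcal N$, and the lower semicontinuity of the rank.

For the second, choose $x_0$ to maximize
$$\operatorname{rank}\tilde E+\mathbf 1_{\{\operatorname{Tr}E<\bar\rho\}}$$
among the Lebesgue points in $(O\cap\Omega')\setminus D$. Condition (2.5) is open in $Z(x)$. The condition defining $D_1$ is closed in $Z(x)$: normalize $X$, pass to limits, and note that $\gamma>0$ is an open condition. Hence $x\notin D$ whenever $Z(x)$ is close to $Z_0$.

For such $x\in O$, each of the two summands is at least its value at $x_0$. By maximality both are equal to it, so $E(x)\in\mathcal M$. ∎

## 3. Blow-up and compactness analysis

### 3.1. Blow-up sequences

For a field $h$ on a ball $B$, write $\bar h=\operatorname{av}h$ for its mean, $h^\circ=h-\bar h$, and $\|h\|^2=\operatorname{av}|h|^2$. Put $\kappa=1-N/q$.

A *blow-up sequence* consists of balls $B_k=B(x_k,R_k)$ and numbers $t_k>0$ such that
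$$x_k\to x_0,\quad R_k\to0,\quad t_k\to0,\quad\bar Z\to Z_0,\quad\|Z^\circ\|=O(t_k),\quad R_k^\kappa=o(t_k).$$
We usually omit the index $k$. For large $k$, all $M_j$ are constant on $B$. We have $R\|d_j\|=o(t)$. Since
$$\sigma-\bar E\bar a=Ea^\circ+E^\circ\bar a,\tag{3.1}$$
the norms $\|\sigma^\circ\|$ and $\|e(p_j)^\circ\|$ are $O(t)$.

On the unit ball define $\dot h_k(y)=h^\circ(x_k+R_ky)/t_k$. Along a subsequence, $\dot Z_k\rightharpoonup\dot Z=(\dot E,\dot a,\dot b_1,\dots,\dot b_m)$ in $L^2$. The rescaled materials converge to $E_0$ boundedly and in measure. Thus $\dot\sigma_k\rightharpoonup\dot\sigma:=E_0\dot a+\dot Ea_0$, and
$$\operatorname{div}\dot\sigma=0,\qquad\operatorname{div}\big(E_0\dot b_j+\dot Eb_j(x_0)\big)=0,\qquad\dot a\text{ and }\dot b_j+2M_j\dot\sigma\text{ are strain fields}.\tag{3.2}$$

In $L^2(B)$, let $P$ be the orthogonal projection onto $e(H^1_0(B))$. Let $Q$ be the orthogonal projection onto the divergence-free elements of $e(H^1(B))$. We use the following facts.

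- Constants lie in the range of $Q$.
- A strain field satisfies $h=Ph+Qh$.
- If $\operatorname{div}h=0$, then $Ph=0$ and $h-Qh$ is orthogonal to $e(H^1(B))$.
- If $B'\Subset B$, then $Q\mathbf 1_{B'}$ is compact. Indeed, its adjoint is compact by interior regularity for the Lamé system.

We first study blow-up sequences satisfying
$$\|Qa^\circ\|+\|Q\sigma^\circ\|+\sum_j\|Qe(p_j)^\circ\|=o(t).\tag{3.3}$$
This says that, at order $t$, the oscillations in $B$ are not imposed through $\partial B$.

### 3.2. Oscillations waste material

Apart from the multiplier rule, local efficiency is used only in the next proposition.

**Proposition 3.1.** *A blow-up sequence with (3.3) satisfies $\|PE\|=o(t)$.*

*Proof. Step 1: the effective tensor.* We use the classical cell problem with affine boundary values; compare [1]. Let $\chi$ be the $\bar N\times\bar N$ matrix field with $\chi=P\chi$ and $P\Theta=0$, where $\Theta=E(I+\chi)$. Put $E_B=\operatorname{av}\Theta$. Then
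$$E_B=\operatorname{av}\big((I+\chi)^\top E(I+\chi)\big)\succcurlyeq\varepsilon I,\qquad\bar E-E_B=\operatorname{av}(\chi^\top E\chi).$$
The trace saved is
$$\omega:=\operatorname{Tr}(\bar E-E_B)=\operatorname{av}(E\chi\cdot\chi)=-\operatorname{av}(PE\cdot\chi).$$
Since $PE=-P(E\chi)$, the quantities $\omega$, $\|\chi\|^2$, and $\|PE\|^2$ are comparable. They are $O(t^2)$, because $PE=PE^\circ$. In particular $\|\Theta^\circ\|=O(t)$.

Using $P\sigma=0$ and $P\Theta=0$, we obtain
$$\bar\sigma=\operatorname{av}(\Theta^\top a)=\operatorname{av}(\Theta^\top Qa)=E_B\bar a+\operatorname{av}\big((\Theta^\circ)^\top Qa^\circ\big)=E_B\bar a+o(t^2).\tag{3.4}$$
We have to show that $\omega=o(t^2)$.

*Step 2: a local competitor.* Take $F$ and $A$ from (2.5) at $x_0$. Fix a small $\theta>0$ with $\theta\operatorname{Tr}A\le\frac12$. Define
$$E'=E_B+\theta\omega A\ \text{ in }B,\qquad E'=E\ \text{ elsewhere}.$$
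In $B$ we have $\operatorname{Tr}E'\le\operatorname{Tr}\bar E-\omega/2$. Hence $E'\in\mathcal K$, and Jensen's inequality gives
$$v(E')\le v(E)-\tfrac12(\min\Phi')\,\omega|B|.\tag{3.5}$$

Let $u',a',\sigma'$ be the state, strain, and stress of $E'$. We compare them with the following trial fields. Let $z\in H^1_0(B)$ satisfy $e(z)=Pa$, and set $\hat u=u-z$ and $\hat a=e(\hat u)$. Set $\hat\sigma=Q\sigma$ in $B$ and $\hat\sigma=\sigma$ elsewhere. Then $\hat\sigma$ is in equilibrium with $f$.

The residual $\varrho=\hat\sigma-E'\hat a$ vanishes outside $B$. In $B$ it equals
$$\varrho=Q\sigma^\circ-E'Qa^\circ+\bar\sigma-E'\bar a.$$
By (3.3) and (3.4),
$$\|\varrho^\circ\|=o(t),\qquad\bar\varrho=-\theta\omega A\bar a+o(t^2).\tag{3.6}$$
The field $\sigma'-\hat\sigma=E'(a'-\hat a)-\varrho$ is orthogonal to $e(\mathcal V)$. The energy estimate and Korn's inequality therefore give
$$\|u'-\hat u\|_{\mathcal V}+\|\sigma'-\hat\sigma\|_{L^2(\Omega)}=o(t)|B|^{1/2}.\tag{3.7}$$

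*Step 3: the change of the functionals.* Put $\mathcal G_j(w,\tau)=J_j(w)+\int_\Omega M_j\tau\cdot\tau$. Since $\|z\|\le CRt$, assumption (A1) gives $J_j(\hat u)-J_j(u)=o(t^2)|B|$. The fields $\hat\sigma$ and $\sigma$ have the same mean on $B$, so
$$\int_B(M_j\hat\sigma\cdot\hat\sigma-M_j\sigma\cdot\sigma)=\int_B(M_jQ\sigma^\circ\cdot Q\sigma^\circ-M_j\sigma^\circ\cdot\sigma^\circ)\le o(t^2)|B|.$$
Thus $\mathcal G_j(\hat u,\hat\sigma)\le g_j(E)+o(t^2)|B|$.

The pair $(\hat u,\hat\sigma)$ lies within $O(t)|B|^{1/2}$ of $(u,\sigma)$, and $\mathcal G_j'$ is locally Lipschitz. By (3.7) and (2.3),
$$\begin{aligned}g_j(E')-\mathcal G_j(\hat u,\hat\sigma)&=J_j'(u)(u'-\hat u)+2\int_\Omega M_j\sigma\cdot(\sigma'-\hat\sigma)+o(t^2)|B|\\&=\int_B(E-E')b_j\cdot(a'-\hat a)+\int_Bb_j\cdot\varrho+o(t^2)|B|.\end{aligned}$$
Since $\|(E-E')b_j\|=O(t)$, the first integral in the last line is $o(t^2)|B|$. Evaluating the second by (3.6), we get
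$$g_j(E')\le g_j(E)-\theta\omega|B|\,G_j(x_0)\cdot A+o(t^2)|B|.$$

*Step 4: spending the saving.* Let $E''=E'+\theta\omega|B|(F-E')$. For large $k$ this design belongs to $\mathcal K$, and it tends to $E$ in $L^1$. By the continuity of the derivatives,
$$g_j(E'')\le g_j(E)+\theta\omega|B|\big(g_j'[F-E]-G_j(x_0)\cdot A\big)+o(t^2)|B|.$$
By (3.5),
$$v(E'')\le v(E)-\big(\tfrac12\min\Phi'-C\theta\big)\omega|B|,$$
where $C$ does not depend on $\theta$. We take $\theta$ so small that the bracket is positive.

Suppose that $\omega\ge ct^2$ along a subsequence, with $c>0$. Then (2.5) shows that $E''$ eventually decreases $v$ and every $g_j$ strictly. This contradicts local efficiency. ∎

### 3.3. Strong convergence

We now combine Proposition 3.1 with the optimality conditions.

**Proposition 3.2.** *If a blow-up sequence satisfies (3.3) and $\dot Z_k\rightharpoonup0$, then $\dot Z_k\to0$ in $L^2_{\rm loc}$.*

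*Proof. The strain.* From $P\sigma=0$ and Proposition 3.1 we get $\|P(Ea^\circ)\|=\|(PE)\bar a\|=o(t)$. For any strain field $h$, testing with $Ph$ gives
$$\|h\|\le C\big(\|P(Eh)\|+\|Qh\|\big).\tag{3.8}$$
Hence $\|a^\circ\|=o(t)$.

*The constrained part of the stress.* Compare $E(x)$ with $\bar E\in K$ in the definition of $\mathcal N$, average over $B$, and apply Jensen's inequality. With (3.1), this yields
$$0\le\operatorname{av}(E^\circ a\cdot b)=\operatorname{av}(a^\circ\cdot E^\circ b)+\operatorname{av}(E^\circ\bar a\cdot b^\circ)=\operatorname{av}(\sigma^\circ\cdot b^\circ)+o(t^2).$$
On the other hand, (2.2) gives
$$\operatorname{av}(\sigma^\circ\cdot b^\circ)=\operatorname{av}(Q\sigma^\circ\cdot e(p)^\circ)-2\operatorname{av}(M\sigma^\circ\cdot\sigma^\circ).$$
By (3.3) and $M\succcurlyeq0$, we conclude that $\|M\sigma^\circ\|=o(t)$.

*The adjoint field.* We have $\|P(Eb)\|\le CR\|d\|=o(t)$ and
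$$Eb=E\bar b+Ee(p)^\circ-2EM\sigma^\circ.$$
Thus (3.8) gives $\|e(p)^\circ\|=o(t)$. It follows that $\|b^\circ\|=o(t)$.

*The material.* By Chebyshev's inequality there is a Lebesgue point $x^*\in B$ with $|h^\circ(x^*)|\le2\|h^\circ\|$ for $h=E,a,b$ simultaneously. Apply (2.6) to the pairs at $x$ and $x^*$. We have $G(x^*)\to G_0$ and
$$\min\{1,|G(x)-G(x^*)|\}\le C\big(|a(x)-a(x^*)|+|b(x)-b(x^*)|\big).$$
Consequently $\|\operatorname{dist}(E^\circ,T_0)\|=o(t)$.

Let $X_k$ be the pointwise orthogonal projection of $\dot E_k$ onto $T_0$. Then $X_k-\dot E_k\to0$ in $L^2$. Moreover $X_k\rightharpoonup0$, and $\operatorname{div}X_k\to0$ in $H^{-1}$ by Proposition 3.1. Because $x_0\notin D_1$, the symbol of the divergence is injective on $T_0$. For a cutoff function $\varphi$, Plancherel's theorem gives
$$\|\varphi X_k\|_{L^2}\le C\|\operatorname{div}(\varphi X_k)\|_{H^{-1}}+C\|\varphi X_k\|_{H^{-1}}\to0.$$
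Hence $\dot E_k$ tends to zero in $L^2_{\rm loc}$. By (3.1), so does $\dot\sigma_k$.

*The individual adjoint fields.* By Korn's inequality we can write $\dot b_{j,k}+2M_j\dot\sigma_k=e(w_k)$ with $w_k\rightharpoonup0$ in $H^1$. The rescaled adjoint equation says that
$$\operatorname{div}\big(Ee(w_k)-2EM_j\dot\sigma_k+\dot E_k\bar b_j\big)\to0\quad\text{in }L^2.$$
Testing with $\varphi^2w_k$ gives $\varphi e(w_k)\to0$ in $L^2$. ∎

A second blow-up removes the additional hypotheses.

**Proposition 3.3.** *For every blow-up sequence with $\dot Z_k\rightharpoonup\dot Z$, the convergence is strong in $L^2_{\rm loc}$.*

*Proof.* Otherwise, along a subsequence, $|\dot Z_k-\dot Z|^2dy$ converges weakly-$*$ to a measure $\mu\ne0$ on the open unit ball. For a ball $B'$, let $\zeta(B')$ be the integral over $B'$ of the squared deviation of $\dot Z$ from its mean on $B'$.

At $\mu$-almost every $y$,
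$$\zeta(B(y,s))=o\big(\mu(B(y,s))\big)\ \text{ as }s\to0,\qquad\liminf_{s\to0}s^{-N}\mu(B(y,s))>0.\tag{3.9}$$
For the absolutely continuous part of $\mu$, this is Lebesgue's theorem. For the singular part it follows from differentiation of measures, since $\zeta(B')\le\int_{B'}|\dot Z|^2$.

Fix such a point $y$ and a dyadic sequence of radii whose spheres are $\mu$-null. By the second property in (3.9), this sequence contains radii $s_i\to0$ with
$$\mu(B(y,s_i/2))\ge2^{-N-1}\mu(B(y,s_i)).\tag{3.10}$$

Fix $i$ and put $B'=B(y,s_i)$. Let $h_k$ be any of the fields $\dot a_k$, $\dot\sigma_k$, $\dot b_{j,k}+2M_j\dot\sigma_k$, and let $h$ be its weak limit. Since $|h_k|\le C(1+|\dot Z_k|)$ and $\mu(\partial B')=0$, no $L^2$-mass concentrates on $\partial B'$. By the compactness property of $Q$, taken on $B'$, we have $Qh_k\to Qh$ strongly. As $h$ is a fixed linear function of $\dot Z$,
$$\lim_k\int_{B'}|Qh_k^\circ|^2\le C\zeta(B'),\qquad\lim_k\int_{B'}|\dot Z_k^\circ|^2=\mu(B')+\zeta(B'),$$
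where the means are taken on $B'$.

Now consider the balls $x_k+R_kB'$ and the numbers $t_k(\mu(B')/|B'|)^{1/2}$. If $k=k(i)$ grows fast enough, they form a blow-up sequence. By the first property in (3.9), we can arrange that it satisfies (3.3) and that its rescaled fields converge weakly to zero. By (3.10), we can also arrange that their $L^2$-norms on $B(0,1/2)$ stay away from zero. This contradicts Proposition 3.2. ∎

## 4. Regularity analysis

### 4.1. The limit system

For a triple $Y=(X,\alpha,\beta)$ with $X\in\mathbb S^{\bar N}$ and $\alpha,\beta\in\mathbb R^{\bar N\times\ell}$, put $\tau=E_0\alpha+Xa_0$. Consider the constant coefficient system
$$\operatorname{div}\tau=0,\qquad\operatorname{div}(E_0\beta+Xb_0)=0,\qquad\alpha\text{ and }\beta+2M\tau\text{ are strain fields},\tag{4.1}$$
and the quadratic form
$$\mathcal Q(Y)=2\operatorname{Tr}(S_0XE_0^{-1}X)+\gamma_0(\operatorname{Tr}X)^2-X\alpha\cdot b_0-Xa_0\cdot\beta.$$
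We write (4.1) as $\mathcal LY=0$, expressing the last two conditions by the Saint-Venant equations. Each row of $\mathcal L$ is homogeneous of order one or two. Its real symbol at a unit vector $\nu$ is denoted by $\mathcal L(\nu)$.

**Lemma 4.1.** *The form $\mathcal Q$ is positive definite on $\ker\mathcal L(\nu)$ for every $\nu$.*

*Proof.* On this kernel, the columns of $\alpha$ and $\beta+2M\tau$ lie in $\mathcal W_\nu$. The columns of $\tau$ and $E_0\beta+Xb_0$ are orthogonal to $\mathcal W_\nu$.

Let $\Gamma$ be the inverse of the compression of $E_0$ to $\mathcal W_\nu$, extended by zero. Then $0\preccurlyeq\Gamma\preccurlyeq E_0^{-1}$, and
$$\alpha=-\Gamma Xa_0,\qquad\tau=(I-E_0\Gamma)Xa_0,\qquad\beta=-\Gamma Xb_0-2(I-\Gamma E_0)M\tau.$$
Therefore
$$X\alpha\cdot b_0+Xa_0\cdot\beta=-2\operatorname{Tr}(G_0X\Gamma X)-2M\tau\cdot\tau.$$
Substituting $G_0=\pi_0I-S_0$, we obtain
$$\mathcal Q(Y)=2\pi_0\operatorname{Tr}(X\Gamma X)+2\operatorname{Tr}\big(S_0X(E_0^{-1}-\Gamma)X\big)+\gamma_0(\operatorname{Tr}X)^2+2M\tau\cdot\tau.$$
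All four terms are nonnegative.

Suppose they vanish. Since $\pi_0>0$, the first gives $\Gamma X=0$, so $X$ vanishes on $\mathcal W_\nu$. The second and third then give $X\in T_0$. As $x_0\notin D_1$, we have $X=0$, and hence $Y=0$. ∎

**Lemma 4.2.** *Let $B'\Subset B$ be balls. If $Y\in L^2(B)$ solves (4.1) and $\mathcal Q(Y)\le0$ almost everywhere, then*
$$\|Y\|_{L^2(B')}\le C\|Y\|_{H^{-1}(B)},\tag{4.2}$$
*with $C$ independent of $Y$.*

*Proof.* By Lemma 4.1 and compactness, there are $C_1,C_2>0$ such that
$$|V|^2\le C_1\mathcal Q(V)+C_2|\mathcal L(\nu)V|^2$$
for all triples $V$ and all unit vectors $\nu$. This extends to complex $V$ if $\mathcal Q$ is extended as a Hermitian form.

Let $\varphi\in C_c^\infty(B)$ equal one on $B'$. Apply the inequality to the Fourier transform of $\varphi Y$ at frequencies $|\xi|\ge1$. The remaining frequencies are controlled by $\|\varphi Y\|_{H^{-1}}$. Since $\int\mathcal Q(\varphi Y)\le0$, we get
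$$\|\varphi Y\|_{L^2}\le C\|\varphi Y\|_{H^{-1}}+C\sum_i\|\mathcal L_i(\varphi Y)\|_{H^{-n_i}},$$
where $n_i$ is the order of the row $\mathcal L_i$. Finally, $\mathcal L_i(\varphi Y)=[\mathcal L_i,\varphi]Y$, and this commutator has order $n_i-1$. ∎

**Proposition 4.3.** *Suppose that $N=2$ or that $x_0$ has the constant rank property. Then there are $s\in(0,1)$ and $C$ such that every limit of a blow-up sequence satisfies*
$$\|\dot Z\|_{C^{0,s}(B(0,1/4))}\le C\|\dot Z\|_{L^2(B(0,1))}.$$

*Proof.* By (3.2), the triple $Y=(\dot E,\dot a,\sum_j\eta_j\dot b_j)$ solves (4.1). By Proposition 3.3, we may assume that $\dot Z_k\to\dot Z$ pointwise on a set of full measure.

Take $y,y'$ in this set. Apply (2.7) at the points $x_k+R_ky$ and $x_k+R_ky'$, divide by $t_k^2$, and pass to the limit. This gives
$$\mathcal Q\big(Y(y)-Y(y')\big)\le0.$$
Thus Lemma 4.2 applies to the difference quotients of $Y$. Their $H^{-1}$-norms are bounded by $C\|Y\|_{L^2}$. It follows that $Y\in H^1_{\rm loc}$, with the corresponding estimate, and that $\mathcal Q(\partial_iY)\le0$.

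Let $N=2$. Then $L^{3/2}(B)\subset H^{-1}(B)$. By (4.2) and scaling, on every interior ball $B$,
$$\big(\operatorname{av}_{B/2}|\nabla Y|^2\big)^{1/2}\le C\big(\operatorname{av}_B|\nabla Y|^{3/2}\big)^{2/3}.$$
By Gehring's lemma [11, Chapter V], this reverse Hölder inequality implies a local $L^{2+\delta}$-estimate for $\nabla Y$, for some $\delta>0$. The Sobolev embedding gives a Hölder estimate for $Y$.

Now suppose that $x_0$ has the constant rank property. For large $k$, the two pairs $(E,G)$ used above lie on $\mathcal B$. Hence $Y(y)-Y(y')$ belongs to the linear space
$$\mathcal T=\big\{(X,\alpha,\beta)\ \big|\ \big(X,\operatorname{sym}(\alpha b_0^\top+a_0\beta^\top)\big)\text{ is tangent to $\mathcal B$ at }(E_0,G_0)\big\}.$$
By Lemma 2.6, $\mathcal Q\le0$ on $\mathcal T$. The derivatives of $Y$ and all their difference quotients take values in $\mathcal T$. We can therefore iterate (4.2) and obtain local estimates in every $H^n$.

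In both cases $\dot E$ and $\dot\sigma$ satisfy Hölder estimates on $B(0,1/2)$. By (3.2), $\dot b_j+2M_j\dot\sigma$ is the strain of a solution of the elasticity system with constant tensor $E_0$. The right-hand side of that system is the divergence of a Hölder field. The interior Schauder estimate [11, Chapter III] completes the proof. ∎

### 4.2. Hölder continuity

The estimate for blow-up limits gives decay of the mean oscillation.

**Proposition 4.4.** *If $N=2$ or $x_0$ has the constant rank property, then $Z$ is Hölder continuous near $x_0$.*

*Proof.* Put $\Psi(x,R)=\|Z^\circ\|+R^{\kappa/2}$, where the norm and the mean $\bar Z_{x,R}$ are taken on $B(x,R)$.

By Proposition 4.3, a blow-up limit with $\|\dot Z\|\le1$ has root mean square oscillation at most $C_*\vartheta^s$ on $B(0,\vartheta)$, for $\vartheta\le1/4$. Fix $\vartheta\le 1/4$ with $C_*\vartheta^s+\vartheta^{\kappa/2}<\frac12$. We claim that for some $\delta>0$,
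$$|x-x_0|+|\bar Z_{x,R}-Z_0|+\Psi(x,R)<\delta\quad\Longrightarrow\quad\Psi(x,\vartheta R)\le\tfrac12\Psi(x,R).\tag{4.3}$$
Indeed, a sequence of counterexamples with $\delta\to0$ is a blow-up sequence with $t_k=\Psi(x_k,R_k)$. Proposition 3.3 then gives, along a subsequence,
$$\limsup_k\Psi(x_k,\vartheta R_k)/t_k\le C_*\vartheta^s+\vartheta^{\kappa/2}<\tfrac12,$$
a contradiction.

Since $x_0$ is a Lebesgue point, we can make the left side of the hypothesis in (4.3) arbitrarily small for one radius $R$ and all $x$ near $x_0$. Also,
$$|\bar Z_{x,\vartheta R}-\bar Z_{x,R}|\le\vartheta^{-N/2}\Psi(x,R).$$
By induction the means stay close to $Z_0$, and $\Psi(x,\vartheta^nR)\le2^{-n}\Psi(x,R)$ for all $n$. Campanato's criterion [11, Chapter III] gives the claim. ∎

### 4.3. Analyticity

We use the following theorem of Morrey [13]: a smooth solution of a real analytic nonlinear system is real analytic if the system is elliptic along that solution in the sense of Douglis and Nirenberg.

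**Proposition 4.5.** *If (A3) holds and $x_0$ has the constant rank property, then $x_0\in\Omega_A$.*

*Proof.* By Proposition 4.4, $(E,G)$ takes values in $\mathcal B$ near $x_0$. Let $y\mapsto(F(y),H(y))$ be an analytic chart of $\mathcal B$. Then $E=F(y(x))$ with $y$ continuous. The gradients of $u$ and $p$ are continuous as well, because their symmetric parts are Hölder continuous. With $b=e(p)-2MF(y)e(u)$, we have
$$\operatorname{div}\big(F(y)e(u)\big)=0,\qquad-\operatorname{div}\big(F(y)b\big)=\sum_j\eta_jk_j(x,u),\qquad\operatorname{sym}\big(e(u)b^\top\big)=H(y).\tag{4.4}$$
This is a square analytic system for $(u,p,y)$. Give the unknowns the weights $2,2,1$ and the equations the weights $0,0,-1$.

After factors of $i$ are absorbed, the principal symbol at $x_0$ is a real matrix. A null vector of it yields a triple $Y\in\ker\mathcal L(\nu)\cap\mathcal T$. By Lemmas 2.6 and 4.1, $Y=0$. Hence the components corresponding to $u$ and $p$ vanish, and so do the variations of $F$ and $H$. Since $(F,H)$ is a chart, the $y$-component vanishes too. Thus (4.4) is elliptic at $x_0$, and by continuity near $x_0$.

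It remains to check smoothness. Freeze the linearized coefficients at any point of this neighborhood, and let $1<r<\infty$. For a compactly supported variation $(w,z)$ of $((u,p),y)$, Mikhlin's theorem gives
$$\|\nabla w\|_{L^r}+\|z\|_{L^r}\le C\big(\|h_1\|_{W^{-1,r}}+\|h_2\|_{L^r}+\|w\|_{L^r}+\|z\|_{W^{-1,r}}\big).$$
Here $h_1$ and $h_2$ are the residuals of the frozen divergence equations and the frozen third equation.

Apply this to cut-off difference quotients of $(u,p,y)$. On a small ball their coefficients are uniformly close to the frozen ones, so the difference can be absorbed. The terms produced by the cutoff stay bounded, since difference quotients of bounded functions are locally bounded in $W^{-1,r}$. Hence $(\nabla u,\nabla p,y)\in W^{1,r}_{\rm loc}$ for every finite $r$.

Differentiating (4.4) and repeating the argument gives $W^{n,r}_{\rm loc}$ for all $n$ and $r$. Morrey's theorem now applies. ∎

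*Proof of Theorem 2.4.* Almost every point of $\Omega$ is a Lebesgue point in $\Omega'$. Assertion 1 follows from Proposition 4.4. Assertions 2 and 3 follow from Lemma 2.7 and Proposition 4.4. Their analytic versions follow from Proposition 4.5. ∎

## 5. Special cases and examples

### 5.1. Explicit forms of the theorem

In this subsection $E$ is locally efficient, (A1)–(A3) hold, and the resource is scarce. Thus $\lambda>0$ and $D=D_1$. Assumption (A3) is needed only for the statements on analyticity.

**Corollary 5.1.** *Let $N=2$, with any number of load cases.*

1. *For a uniformly convex cost, $E$ is locally Hölder continuous on an open set of full measure and real analytic on a dense open set.*
2. *For the standard cost, $x\in D$ if and only if $\Lambda(G(x))=\lambda$ and the corresponding eigenspace contains a uniaxial tensor $c\otimes c\ne0$. The design is Hölder continuous near almost every other point.*

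*Proof.* In the plane, $\mathcal W_\nu^\perp$ is spanned by $n=c\otimes c$, where $c\perp\nu$. A nonzero symmetric $X$ that vanishes on $\mathcal W_\nu$ is therefore a multiple of $nn^\top$, and so has nonzero trace. It belongs to $T$ exactly when $\gamma=0$ and $Sn=0$.

For a uniformly convex cost, $\gamma>0$ everywhere, so $D=\emptyset$. For the standard cost, $\gamma=0$ means $\pi=\lambda$. Now apply Theorem 2.4. ∎

The model of [12] has one load case and the standard cost.

**Corollary 5.2.** *Let $N\in\{2,3\}$ and $\ell=1$. Then*
$$E=\varepsilon I+r\,nn^\top,\qquad0\le r\le\rho,$$
*where, on $\{r>0\}$, $n$ is the unit vector in the direction of $a/|a|+b/|b|$.*

1. *For the standard cost, $E$ is real analytic near almost every point of*
$$\{a\cdot b+|a||b|\ne2\lambda\}\ \cup\ \{0<r<\rho,\ \det n\ne0\}.$$
*Here the determinant is that of $n$ as a symmetric $N\times N$ matrix.*
2. *For a uniformly convex cost, $E$ is real analytic on a dense open set.*

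*Proof.* The matrix $G=\operatorname{sym}(ab^\top)$ has $\Lambda(G)=(a\cdot b+|a||b|)/2$. When this eigenvalue is positive, it is simple, with an eigenvector $n$ in the stated direction. Since $\pi>0$, the space $\ker S$ is either zero or spanned by $n$. The formula for $E$ follows from (2.4).

The matrix $nn^\top$ vanishes on $\mathcal W_\nu$ exactly when $n\nu=0$. Hence $D=\{\Lambda(G)=\lambda,\ \det n=0\}$ for the standard cost, and $D=\emptyset$ for a uniformly convex cost. All points listed in assertion 1 are strictly complementary and lie outside $D$. Now apply Theorem 2.4. ∎

In particular, analyticity holds in regions of intermediate density with $\det n\ne0$, up to a null set. This is so although the pointwise optimality condition leaves $r$ undetermined there.

### 5.2. Examples

Neither part of the degenerate set can be omitted from Theorem 2.4.

*Example 1 (layers).* Let $\Omega=(0,1)^N$, $\Gamma_0=\{x_1=0\}$, and $n=e_1\otimes e_1$. Choose a measurable function $r:(0,1)\to\{\rho/3,2\rho/3\}$ that takes both values on sets of positive measure in every interval. Apply the load $f=(\varepsilon+r(x_2))e_1$ on the face $x_1=1$, and no load elsewhere. The design
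$$E=\varepsilon I+r(x_2)nn^\top$$
has the state $u=x_1e_1$.

We minimize the compliance $c(F)=\int_{\partial\Omega}f\cdot u_F$ with the standard cost and $\bar v=v(E)$. Every feasible $F$ satisfies
$$c(F)\ge2\int_{\partial\Omega}f\cdot u-\int_\Omega Fn\cdot n\ge2c(E)-\int_\Omega\big(\operatorname{Tr}F-(\bar N-1)\varepsilon\big)\ge c(E).$$
Equality forces $u_F=u$ and $F=\varepsilon I+r'nn^\top$. The state equation then gives $\int_\Omega(r'-r)\partial_1w_1=0$ for all $w\in\mathcal V$, so $r'=r$.

Thus the unique optimal design is continuous on no open set. Here the resource is scarce, strict complementarity holds almost everywhere, and $D_1$ has full measure.

*Example 2 (material without value).* Take any $E\in\mathcal K$ with $v(E)\le\bar v$, however irregular, and minimize $\|u_F-u_E\|_{L^2}^2$ over the feasible designs $F$. Then $E$ is a global solution. Its adjoint state vanishes, and $D_0$ has full measure.

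Theorem 2.4 gives no information inside $D$, and it does not cover $\varepsilon=0$ or pointwise stress bounds. In three dimensions, we have not proved regularity at almost every nondegenerate point where strict complementarity fails. For such points we have only the density statement in assertion 3.
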